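# A Universal Torque Margin for Keeping Lock on a Maneuvering Source by Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much torque an antenna needs to follow a maneuvering source when it measures nothing but the received signal strength. We consider fully actuated mechanical systems with unknown inertia, an unknown fixed beam pattern with a nondegenerate peak, and an unknown load of size at most $L$, which includes the acceleration of the source. We construct a sampled-data extremum seeking controller that uses no plant model and respects a torque limit $U$. We prove that it keeps lock whenever $U\ge C_0L$, where $C_0$ is an absolute constant, independent of the inertia, the beam, and the number of axes. The result is local in general, and global for a quadratic cost and constant inertia. With exact samples and a shrinking sampling period, the pointing error converges to zero at any prescribed exponential rate. We also prove that, with two or more axes, no deterministic sampled-data controller achieves the factor $1.1$, even on a plant for which state feedback achieves every factor above one.

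## 1. Introduction

An antenna on a vehicle must stay aligned with a direction that keeps changing, while wind, friction, and imbalance push it off target. Its motors are sized for these loads, and its servo normally relies on angular measurements (Gawronski, 2007). If only the received power is measured, the motors must also produce the probing motion from which the pointing error is inferred. A designer then needs to know how much extra torque this requires.

Extremum seeking is the natural framework for this question (Krstić and Wang, 2000). For mechanical systems, the main approach builds on the averaging theory of Bullo (2002). It covers dissipative systems (Suttner, 2023) and systems on Lie groups without dissipation (Suttner and Krstić, 2022); see also Elgohary and Eisa (2025). Wang, Ashrafiuon, and Nersesov (2025) applied it to a two-axis antenna with a separable cost, and their paper is our starting point. These works concern practical stability of a fixed optimum. Their torque grows with the dither frequency, so it becomes unbounded as the guaranteed error tends to zero.

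Moving optima have been studied mainly for static maps and plants of relative degree one. Grushkovskaya et al. (2017) and Wang, Tan, and Pu (2026) obtain practical tracking. Yilmaz, Diagne, and Krstić (2024) obtain exact tracking for static maps, using unbounded update rates. Luo et al. (2025) bring unit-vector feedback into extremum seeking. Klein and Suri (2013) study the speed advantage needed by a kinematic tracker whose position measurements have a relative error. None of these works gives a torque requirement for a plant with inertia.

The difficulty is that the load can imitate the probing. Probing therefore reveals the gradient only up to an error proportional to its norm, and this error may point along a direction in which the beam is almost flat. Damping must be produced from the same corrupted signal. One might expect the required torque to grow with the eccentricity of the beam, the spread of the inertia, or the number of axes.

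We show that it does not. The contributions are the following.

(i) There is an absolute constant $C_0$ such that a torque limit $U\ge C_0L$ suffices to keep lock against every load bounded by $L$ (Proposition 5). This holds locally for fully actuated Euler–Lagrange systems and $C^2$ beams with a nondegenerate peak, under the uniformity conditions of Assumption 1. It holds globally for quadratic costs and constant inertia. The controller needs no bounds on the inertia or the Hessian, no natural damping, and no separability.

(ii) A margin is unavoidable. With two or more axes and $U\le1.1L$, every deterministic sampled-data controller can be made to lose the source, even for a known round beam and zero initial error (Proposition 6).

To our knowledge, (i) is the first torque bound for second-order extremum seeking that is uniform in the conditioning and the dimension. Its main ingredient is a Lyapunov function built from nested spectral projections (Proposition 3).

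The other tools are known. We use signal injection as a virtual sensor (Combes et al., 2016), damping from filtered positions (Berghuis and Nijmeijer, 1993), weighted homogeneity (Levant, 2005), and implicit Lyapunov functions (Polyakov et al., 2015). We also use switching through a dense list of controllers (Mårtensson, 1985; Fu and Barmish, 1986) and a growing probing frequency (Yilmaz et al., 2024).

Section 2 formulates the problem. Section 3 gives the control law, its analysis, and the lower bound. Section 4 treats a two-axis antenna, and Section 5 concludes.

## 2. Problem Statement and Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $I$ for the identity. The notation $\Omega>0$ means that $\Omega$ is symmetric positive definite. The derivative of $W$ at $X$ in the direction $Y$ is $dW(X)[Y]$. A constant is *absolute* if it depends on nothing, not even the dimension.

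### 2.1 Modeling of the Antenna Pointing System

Consider the fully actuated system

$$M(\theta)\ddot\theta+\phi(t,\theta,\dot\theta)=\tau,\qquad\theta\in\mathbb R^n, \tag{1}$$

where $M>0$ is the inertia matrix and $\phi$ collects Coriolis, friction, gravity, and external torques. The best orientation $\theta_*(t)$ is unknown and has a locally absolutely continuous derivative. The pointing error $e:=\theta-\theta_*$ obeys

$$\ddot e=B(t,e)(\tau+w),\qquad y=h(e), \tag{2}$$

with $B(t,e):=M(\theta_*(t)+e)^{-1}$ and $w:=-\phi-M(\theta)\ddot\theta_*$. We call $w$ the *load*. Along a perfectly tracking motion, $-w$ is the torque that the motors must supply. The cost $h$ is the negative of the received power, for example in decibels.

From now on we work with (2) and allow any invertible $B$, so the control directions may be unknown. The load is any measurable signal obeying the bounds below. It may depend on the state and on the control. A solution has locally absolutely continuous $\dot e$ and satisfies (2) almost everywhere. We measure its size by

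$$S(t):=\big(|e(t)|+|\dot e(t)|^2\big)^{1/2}. \tag{3}$$

### 2.2 Problem Statement

The controller sees only samples of $y$ and must satisfy $|\tau|\le U$. We consider a local setting and a global one.

**Assumption 1 (local setting).** There is $r>0$ such that:

1. $h$ is $C^2$ near $\{|e|\le r^2\}$, with $\nabla h(0)=0$ and $H:=\nabla^2h(0)>0$;
2. on $[0,\infty)\times\{|e|\le r^2\}$, the matrix $B$ is uniformly continuous, and $B$ and $B^{-1}$ are bounded;
3. $|w(t)|\le L$ whenever $S(t)\le r$.

**Assumption 2 (global setting).** The cost is $h(e)=h_0+\frac12e^\top He$ with $H>0$, the matrix $B$ is constant and invertible, and $|w(t)|\le L$ for all $t$.

The designer chooses $\varepsilon>0$ and $a\ge0$ with $a\varepsilon\le\ln2$. These set the probing period

$$\Delta(t):=\varepsilon\exp(-at). \tag{4}$$

We will repeatedly use the consequence

$$0\le t'-t\le x\Delta(t)\quad\Longrightarrow\quad\Delta(t)\le2^x\Delta(t'). \tag{5}$$

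**Assumption 3 (measurements).** A sample taken at time $t$ differs from $y(t)$ by at most $\sigma\Delta(t)^4$, for some $\sigma\ge0$.

The controller knows none of $h,B,r,L,\sigma$.

**Remark 1.** For (1), the second item of Assumption 1 holds if $M$ is uniformly continuous and $M$, $M^{-1}$, and $\dot\theta_*$ are bounded. A Gaussian beam measured in decibels gives the cost in Assumption 2. Exact samples satisfy Assumption 3 with $\sigma=0$.

### 2.3 Tracking Lock

**Definition 1.** The closed loop *keeps lock* with constants $\Gamma\ge1$ and $R\in(0,\infty]$ if every solution with $S_0:=S(0)+\varepsilon\le R$ satisfies, as long as it is defined,

$$S(t)\le\Gamma S_0\quad\text{for }t\ge0,\qquad S(t)\le\Gamma\Delta(t)\quad\text{for }t\ge\Gamma S_0. \tag{6}$$

The lock is *global* if $R=\infty$.

The first inequality excludes finite escape. For $a>0$, the second gives $|e(t)|=O(\exp(-2at))$ and $|\dot e(t)|=O(\exp(-at))$. For $a=0$, it gives a pointing error of at most $\Gamma^2\varepsilon^2$ after a finite time.

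## 3. Main Results

### 3.1 Control Law

Set $\kappa:=20$ and $K:=\kappa+2$. Fix a finite set $\mathcal P$ of unit vectors such that

$$\mathcal P=-\mathcal P,\qquad\max_{b\in\mathcal P}b^\top z\ge|z|/2\quad\text{for all }z\in\mathbb R^n.$$

For $n\le4$, the $2n$ signed coordinate vectors suffice. In general, one can take a maximal $1$-separated subset of the unit sphere together with its negative.

*Probing.* Let $t_0:=0$, $\Delta_k:=\Delta(t_k)$, and $t_{k+1}:=t_k+\Delta_k$. Then $t_k\to\infty$ and $\Delta_k\le2\Delta_{k+1}$. Divide the frame $[t_k,t_{k+1})$ into equal slots of length $2d_k$, one for each $b\in\mathcal P$. In the slot of $b$, apply

$$\tau=\frac UK\,u,\qquad u=v_k+b, \tag{7}$$

where $v_0:=0$ and the later values $v_k$ are defined below.

At step $k\ge1$, that is, at time $t_k$, take the samples $y^-,y^0,y^+$ from the start, middle, and end of the slot of $b$ in the previous frame. Form

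$$y_b:=(y^+-2y^0+y^-)/d_{k-1}^2. \tag{8}$$

Let $(\hat z_k,\hat c_k)$ be any solution of the linear program

$$\min_{z\in\mathbb R^n,\ c\ge0}\ \max_{b\in\mathcal P}\big|y_b-z^\top(v_{k-1}+b)-c\big|. \tag{9}$$

*Feedback.* For $z,\chi\in\mathbb R^n$ and $c\ge0$, define $\ell\ge0$ by

$$\ell(z,c,\chi)^2:=\tfrac12\Big(c+\sqrt{c^2+4|z|^2+4|\chi|^2}\Big). \tag{10}$$

The controller has a filter state $\xi_k\in\mathbb R^n$ and a filter matrix $\Omega>0$. Put $\hat\chi_k:=\kappa(\hat z_k-\xi_k)$ and $\hat\ell_k:=\ell(\hat z_k,\hat c_k,\hat\chi_k)$, and set

$$v_k=-\frac{\hat z_k+\kappa\hat\chi_k}{\hat\ell_k^{\,2}},\qquad
\xi_{k+1}=\xi_k+\kappa\Delta_k\,\Omega\,\frac{\hat\chi_k}{\hat\ell_k}. \tag{11}$$

Both quotients are taken to be zero if $\hat\ell_k=0$. Since $|\hat z_k|,|\hat\chi_k|\le\hat\ell_k^{\,2}$, we have $|u|\le K$. Hence $|\tau|\le U$ at all times.

*Choice of the filter matrix.* Fix a list $\Omega_1,\Omega_2,\dots$ in which every rational symmetric positive definite $n\times n$ matrix appears infinitely often. Define the measured size

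$$\mu_k:=(|\hat z_k|+\hat c_k)^{1/2}+\Delta_k.$$

A *trial of index $i$* starting at step $j$ sets $\Omega=\Omega_i$ and resets $\xi_j=\hat z_j$. Its *deadline* is the first step $k$ with $t_k\ge t_j+i\mu_j$. At every step $k>j$, before evaluating (11), the controller checks that

$$\mu_k\le i\mu_j,\qquad\text{and, from the deadline on, also}\quad\mu_k\le i\Delta_k. \tag{12}$$

At the first violation the trial ends, and a new trial starts at the same step. The new index is $i+1$ if the violation occurs at or before the deadline, and $1$ otherwise. The first trial has index $1$ and starts at step $1$.

Once $\mathcal P$ and the list are fixed for the dimension $n$, the controller depends only on $U$, $\varepsilon$, and $a$.

### 3.2 Averaging Analysis

Let $\delta\in(0,1)$ be a small absolute constant, to be fixed in Section 3.3. We say that $\Omega>0$ *fits* a solution on an interval if there is a constant invertible matrix $B_0$ such that, almost everywhere on that interval,

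$$\ddot e=B_0(u+\tilde w),\qquad B_0^\top\nabla^2h(e)B_0=\Omega(I+E)\Omega,\qquad|\tilde w|,\|E\|\le\delta. \tag{13}$$

On such an interval, define

$$z:=B_0^\top\nabla h(e),\qquad p:=\Omega B_0^{-1}\dot e,\qquad\rho:=(|z|+|p|^2)^{1/2}.$$

A subscript $k$ denotes the value at $t_k$. Differentiation gives

$$\dot z=\Omega(I+E)p,\qquad\dot p=\Omega(u+\tilde w),\qquad\ddot y=z^\top(u+\tilde w)+p^\top(I+E)p. \tag{14}$$

The last identity explains (9). As a function of the torque, $\ddot y$ has slope $z$ and intercept close to $|p|^2$.

Below, $C$ denotes absolute constants. The positive constants $C_*$ and $c_*$ may depend on $n,\mathcal P,\sigma,\Omega$, and on nothing else. All three may change from line to line. If $t,t'$ lie in an interval of fit and $|t-t'|\le d$, then (14) gives

$$|p(t')-p(t)|\le C_*d,\qquad|z(t')-z(t)|\le C_*\big(\rho(t)d+d^2\big). \tag{15}$$

**Proposition 1.** *Let $\delta$ be below a suitable absolute constant, and let $\Omega$ fit on $[t_{k-1},t_k]$. Whichever filter matrix is in use,*

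$$|\hat z_k-z_k|+\big|\hat c_k-|p_k|^2\big|\le C\delta\rho_k^2+C_*(\rho_k\Delta_k+\Delta_k^2), \tag{16}$$

$$c_*\mu_k\le\rho_k+\Delta_k\le C_*\mu_k. \tag{17}$$

*Proof.* Without noise, $y_b$ is the average of $\ddot y$ over its slot against a triangular probability density. Noise changes it by at most $4\sigma\Delta_{k-1}^4/d_{k-1}^2\le C_*\Delta_k^2$. By (14) and (15), the objective of (9) at $(z_k,|p_k|^2)$ is therefore at most

$$\mathcal R:=\delta\rho_k^2+C_*(\rho_k\Delta_k+\Delta_k^2).$$

The same bound holds at the minimizer, so

$$\big|(\hat z_k-z_k)^\top(v_{k-1}+b)+\hat c_k-|p_k|^2\big|\le2\mathcal R\qquad\text{for all }b\in\mathcal P.$$

Subtracting the expressions for $b$ and $-b$ gives $|b^\top(\hat z_k-z_k)|\le2\mathcal R$, and hence $|\hat z_k-z_k|\le4\mathcal R$. Adding them gives $|\hat c_k-|p_k|^2|\le(2+4K)\mathcal R$. This proves (16).

If $(6+4K)\delta\le1/4$, Young's inequality bounds the right side of (16) by $\rho_k^2/2+C_*\Delta_k^2$. This proves (17). ∎

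Let $X:=(z,p,\chi)\in\mathbb R^{3n}$, and let $\Omega$ act separately on its three components. Define

$$D_\lambda X:=(\lambda^2z,\lambda p,\lambda^2\chi),\qquad\ell(X):=\ell(z,|p|^2,\chi).$$

For $X\ne0$, equation (10) says that $|D_{1/\ell(X)}X|=1$. The *averaged system* is

$$\dot X=\Omega F(X),\qquad F(X):=\Big(p,\ -\frac{z+\kappa\chi}{\ell(X)^2},\ \kappa p-\frac{\kappa^2\chi}{\ell(X)}\Big). \tag{18}$$

Along the closed loop, put $\chi_k:=\kappa(z_k-\xi_k)$ and $X_k:=(z_k,p_k,\chi_k)$. One frame is then a perturbed Euler step of (18).

**Proposition 2.** *Let $\delta$ be below a suitable absolute constant. Suppose that $\Omega$ is used in (11) at step $k$ and fits on $[t_{k-1},t_{k+1}]$. Then, before any reset at step $k+1$,*

$$\ell(X_{k+1})\le C_*\big(\ell(X_k)+\Delta_k\big). \tag{19}$$

*Moreover, let $\lambda>0$, $\bar X:=D_{1/\lambda}X_k$, and $s:=\Delta_k/\lambda$. If $\frac12\le\ell(\bar X)\le2$ and $s\le c_*$, then*

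$$D_{1/\lambda}X_{k+1}=\bar X+s\,\Omega Y,\qquad|Y-F(\bar X)|\le C\delta+C_*s. \tag{20}$$

*Proof.* Divide time differences, $p$, and $\hat\ell$ by $\lambda$, and divide $z,\xi,\hat z,\hat c$ by $\lambda^2$. This preserves (11), the first two equations of (14), and the bounds (15) and (16).

For (19), we may therefore assume $\ell(X_k)+\Delta_k=1$. By (16), $|\hat\chi_k|/\hat\ell_k\le\hat\ell_k\le C_*$. Then (11) and (15) bound every component of $X_{k+1}$ by $C_*$.

For (20), we may assume $\lambda=1$, so that $|X_k|\le C$. Call a quantity *small* if its norm is at most $C\delta+C_*s$. Since $\hat\chi_k-\chi_k=\kappa(\hat z_k-z_k)$, the difference between $(\hat z_k,\hat c_k,\hat\chi_k)$ and $(z_k,|p_k|^2,\chi_k)$ is small by (16).

The right side of (10) has an absolute Lipschitz constant. Hence $\hat\ell_k^{\,2}-\ell(X_k)^2$ is small, and $\hat\ell_k^{\,2}\ge1/8$ under the stated restrictions on $\delta$ and $s$. The two quotients in (11) therefore differ by small quantities from the corresponding quotients in (18).

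Finally, $\sum_{b\in\mathcal P}b=0$. Integrating (14) gives

$$
\begin{aligned}
z_{k+1}-z_k&=s\,\Omega(p_k+\text{small}),\\
p_{k+1}-p_k&=s\,\Omega(v_k+\text{small}),\\
\chi_{k+1}-\chi_k&=\kappa(z_{k+1}-z_k)-s\,\Omega\kappa^2\hat\chi_k/\hat\ell_k,
\end{aligned}
$$

which is (20). ∎

### 3.3 Stability Analysis

We first keep $\Omega$ frozen and show that (18) tolerates perturbations of an absolute size. We then pass to the sampled system, and finally let the inertia vary.

Put $\eta:=1/\kappa=0.05$ and

$$Q(X):=|X|^2+2\eta\,p^\top(z-\chi).$$

Write $Q(X,Y)$ for the associated symmetric bilinear form, and set

$$m(X):=\tfrac{d}{d\lambda}Q(D_\lambda X)\big|_{\lambda=1}=4|z|^2+2|p|^2+4|\chi|^2+6\eta\,p^\top(z-\chi).$$

Since $|p^\top(z-\chi)|\le|X|^2$, we have

$$\big|Q(X)-|X|^2\big|\le2\eta|X|^2,\qquad Q(X)\le m(X)\le5Q(X). \tag{21}$$

Thus, for $X\ne0$, there is a unique $N(X)>0$ with $Q(D_{1/N(X)}X)=1$. Set $N(0):=0$. The function $N$ is smooth away from the origin, and $N(D_\lambda X)=\lambda N(X)$.

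For $\gamma\ge5$, the first and second partial derivatives of $N^\gamma$ are homogeneous of positive degree, so $N^\gamma$ is $C^2$ everywhere. Implicit differentiation gives, for $X\ne0$,

$$d(N^\gamma)(X)[Y]=\frac{2\gamma N^\gamma}{m(D_{1/N}X)}\,Q(D_{1/N}X,D_{1/N}Y),\qquad N=N(X). \tag{22}$$

The denominator lies in $[1,5]$ by (21).

Work in an orthonormal eigenbasis of $\Omega$, with eigenvalues $\omega_1\le\dots\le\omega_n$. This does not change the formulas for $F$, $Q$, or $N$. Let $X^j\in\mathbb R^3$ consist of the $j$th coordinates of $z,p,\chi$. Let $\Pi_i$ keep the blocks $X^1,\dots,X^i$ and set the faster blocks to zero.

Estimating the derivative of $N$ directly would lose a factor $\omega_n/\omega_1$ in the perturbation term. Instead we use

$$W(X):=\sum_{i=1}^n\Big(\frac1{\omega_i}-\frac1{\omega_{i+1}}\Big)N(\Pi_iX)^\gamma,\qquad\frac1{\omega_{n+1}}:=0. \tag{23}$$

Because $Q$ is a sum of nonnegative block terms, $N(\Pi_iX)$ is nondecreasing in $i$. Hence $N^\gamma/\omega_n\le W\le N^\gamma/\omega_1$.

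**Proposition 3.** *There are absolute constants $\gamma\ge5$ and $\delta_0>0$ such that, for every $n$ and every $\Omega>0$,*

$$N(X)=1,\quad|Y-F(X)|\le\delta_0\quad\Longrightarrow\quad dW(X)[\Omega Y]\le-\eta/50. \tag{24}$$

*Proof.* Fix $X$ with $N(X)=1$, and put $\alpha:=1/\ell(X)$. By (21), $|X|^{-2}\in[0.9,1.1]$. Since $|D_\alpha X|=1$, the number $|X|^{-2}$ lies between $\alpha^2$ and $\alpha^4$. Thus $\alpha,\alpha^2\in[0.9,1.1]$.

*Step 1: one block.* We have $F(X)^j=AX^j$, with the same $3\times3$ matrix $A$ for all $j$. For a block $\zeta=(z,p,\chi)\in\mathbb R^3$, write $\beta:=\kappa\chi$. Then

$$A\zeta=\big(p,\ -\alpha^2(z+\beta),\ \kappa(p-\alpha\beta)\big).$$

Expanding the bilinear form gives

$$
\begin{aligned}
Q(\zeta,A\zeta)&=-(p^2-\alpha p\beta+\alpha\beta^2)+\eta p^2+(1-\alpha^2)p(z+\beta)-\eta\alpha^2(z+\beta)(z-\eta\beta)\\
&\le-0.35(p^2+\beta^2)-0.9\eta z^2+2\eta|z|(|p|+|\beta|).
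\end{aligned}
$$

The last term is at most $(p^2+\beta^2)/4+8\eta^2z^2$. As $8\eta=0.4$, we obtain $Q(\zeta,A\zeta)\le-\frac\eta2|\zeta|^2$.

The norm of $A$ has an absolute bound. Hence there is an absolute $\lambda_0\in(0,1)$ such that

$$Q(D_{1/\lambda}\zeta,D_{1/\lambda}A\zeta)\le-\tfrac\eta4|\zeta|^2\qquad\text{for }\lambda_0\le\lambda\le1. \tag{25}$$

*Step 2: removal of the eigenvalues.* Put $N_i:=N(\Pi_iX)\le1$. By (22),

$$dW(X)[\Omega Y]=\sum_{j=1}^n\sum_{i=j}^n\pi_{ji}Z_{ji}(Y),\qquad\pi_{ji}:=\omega_j\Big(\frac1{\omega_i}-\frac1{\omega_{i+1}}\Big), \tag{26}$$

where

$$Z_{ji}(Y):=\frac{2\gamma N_i^\gamma}{m_i}\,Q(D_{1/N_i}X^j,D_{1/N_i}Y^j),\qquad m_i:=m(D_{1/N_i}\Pi_iX)\in[1,5].$$

Terms with $N_i=0$ are zero. For each $j$, the weights $\pi_{ji}$ are nonnegative and sum to one. It therefore suffices to bound $Z_{ji}$ uniformly in $i\ge j$. By (21),

$$|Z_{ji}(Y)|\le4\gamma N_i^{\gamma-4}|X^j|\,|Y^j|. \tag{27}$$

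Take $Y=F(X)$. Use (25) if $N_i\ge\lambda_0$, and (27) otherwise. Since $N_j\le N_i$, both cases give

$$Z_{ji}(F(X))\le\gamma\Big(-\frac\eta{10}N_j^\gamma+C\lambda_0^{\gamma-4}\Big)|X^j|^2,$$

with $C$ independent of $\gamma$. Consequently,

$$dW(X)[\Omega F(X)]\le-\frac{\gamma\eta}{10}\sum_{j=1}^nN_j^\gamma|X^j|^2+2C\gamma\lambda_0^{\gamma-4}. \tag{28}$$

*Step 3: removal of the dimension.* Let $q_j:=Q(\Pi_jX)$, so that $0=q_0\le\dots\le q_n=1$.

The inequality $m\ge Q$ implies $Q(D_\lambda X')\ge\lambda Q(X')$ for all $X'$ and all $\lambda\ge1$. Taking $X'=\Pi_jX$ and $\lambda=1/N_j$ gives $N_j\ge q_j$; this is trivial if $N_j=0$. Also, $q_j-q_{j-1}=Q(X^j)\le2|X^j|^2$. Therefore

$$\sum_jN_j^\gamma|X^j|^2\ge\frac12\sum_jq_j^\gamma(q_j-q_{j-1})\ge\frac12\int_0^1q^\gamma\,dq=\frac1{2(\gamma+1)}.$$

The first term on the right of (28) is thus at most $-\gamma\eta/(20(\gamma+1))$. The second tends to zero as $\gamma\to\infty$. Fix an absolute $\gamma\ge5$ for which their sum is at most $-\eta/25$.

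Finally, (26), (27), and the Cauchy–Schwarz inequality give

$$\big|dW(X)[\Omega(Y-F(X))]\big|\le4\gamma|X|\delta_0\le8\gamma\delta_0.$$

The choice $\delta_0:=\eta/(400\gamma)$ proves (24). ∎

Now fix the absolute constant $\delta$ so that Propositions 1 and 2 apply and the term $C\delta$ in (20) is at most $\delta_0/2$. The next result shows that a fitting matrix passes the tests (12).

**Proposition 4.** *For every $\Omega>0$ there is a number $i(\Omega)$, depending also on $n,\mathcal P,\sigma$, with the following property. Suppose a trial of index $i\ge i(\Omega)$ with $\Omega_i=\Omega$ starts at step $j$. Then it does not end at any step $k$ for which $\Omega$ fits on $[t_{j-1},t_k]$.*

*Proof.* Let $V:=W^{1/\gamma}$ and $V_l:=V(X_l)$. The function $V$ is $C^2$ away from the origin and satisfies $V(D_\lambda X)=\lambda V(X)$. It is comparable to $N$ and to $\ell$, with constants $c_*,C_*$.

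Consider a step $l$ of the trial with $j\le l<k$. If $V_l/\Delta_l$ exceeds a sufficiently large $C_*$, then (20) applies with $\lambda=N(X_l)$ and gives $|Y-F(\bar X)|\le\delta_0$. Proposition 3 and Taylor's formula near the compact set $\{N=1\}$ yield

$$V_{l+1}=\lambda V(\bar X+s\Omega Y)\le V_l-\lambda(c_*s-C_*s^2),\qquad\lambda s=\Delta_l.$$

For the remaining values of $V_l/\Delta_l$, use (19). Together these give constants $c_1,C_1>0$, of the same type as $c_*,C_*$, such that

$$V_{l+1}\le\max\{V_l-c_1\Delta_l,\ C_1\Delta_{l+1}\}.$$

By induction, $V_k$ is at most the largest of $V_j-c_1(t_k-t_j)$ and the numbers $C_1\Delta_l-c_1(t_k-t_l)$ for $j<l\le k$. If one of the latter is positive, then (5) bounds it by $C_12^{C_1/c_1}\Delta_k$. Thus

$$V_k\le\max\{V_j-c_1(t_k-t_j),\ C_*\Delta_k\}. \tag{29}$$

The reset gives $\chi_j=\kappa(z_j-\hat z_j)$, so $V_j\le C_*\mu_j$ by Proposition 1. The same proposition gives $\mu_k\le C_*(V_k+\Delta_k)$.

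Since $\Delta_k\le\mu_j$, inequality (29) implies $\mu_k\le C_*\mu_j$. It also implies $\mu_k\le C_*\Delta_k$ once $t_k-t_j\ge C_*\mu_j$. Both tests are passed when $i$ exceeds these constants. ∎

We can now state the main result.

**Proposition 5 (universal torque margin).** *Let $C_0:=2K/\delta$, an absolute constant. Consider (2) in any dimension, with the controller of Section 3.1 and measurements satisfying Assumption 3. Suppose that $U>0$ and*

$$U\ge C_0L.$$

1. *Under Assumption 1, the closed loop keeps lock with some constants $\Gamma$ and $R>0$.*
2. *Under Assumption 2, the closed loop keeps lock globally.*

*The constants $\Gamma$ and $R$ may depend on the plant, $U$, and $\sigma$. They do not depend on $\varepsilon$, $a$, the initial state, or the particular load and noise signals.*

*Proof.* We begin with Assumption 1.

*Step 1: finitely many matrices suffice.* Put $\bar B:=(U/K)B$. The matrices $\bar B(t',0)^\top H\bar B(t',0)$, $t'\ge0$, lie in a compact set of positive definite matrices. That set is covered by the open sets

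$$\{P:\|\Omega^{-1}P\Omega^{-1}-I\|<\delta/2\}$$

with $\Omega$ in some finite family $\mathcal F$ of rational positive definite matrices. Choose $i_*$ such that every $\Omega\in\mathcal F$ appears in the list at an index between $i(\Omega)$ and $i_*$.

With $B_0:=\bar B(t',0)$, the first equation of (13) holds for

$$\tilde w=\frac KUw+\big(B_0^{-1}\bar B(t,e)-I\big)\Big(u+\frac KUw\Big).$$

Here $|Kw/U|\le\delta/2$ while $S\le r$. By uniform continuity of $B$ and continuity of $\nabla^2h$, we can decrease $r$ and choose $T_0>0$ with the following property. Let $S(0)<r$, and let $t_e\le\infty$ be the first time at which $S=r$. Then:

> For every $t'\ge0$, some $\Omega\in\mathcal F$ fits on $[t'-T_0,t'+T_0]\cap[0,t_e]$, with $B_0=\bar B(t',0)$.

We also take $r$ so small that $|\nabla h(e)|$ is comparable to $|e|$. Then $\rho$ is comparable to $S$, uniformly over these fits.

Until the end of Step 3, we consider only times up to $t_e$, and we assume $S_0\le R<\min\{r,T_0\}$. By (15) and (17), there is $g\ge1$, independent of $R$, such that

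$$\mu_1\le gS_0,\qquad\mu_{k+1}\le g\mu_k,\qquad S(t)\le g\mu_k\ \text{ on }[t_k,t_{k+1}], \tag{30}$$

and $S(t)\le gS_0$ on $[0,t_1]$. These bounds hold whichever filter matrix is in use. Define

$$G:=2gi_*,\qquad\Lambda:=G^{i_*},\qquad T:=i_*(i_*+1)\Lambda.$$

*Step 2: one round.* A *round* runs from the start of a trial of index $1$ to the start of the next such trial, or forever if there is none. Suppose a round starts at step $k_0$ with $T\mu_{k_0}\le T_0$. We claim that its indices never exceed $i_*$, and that at all its steps, including the last,

$$\mu_k\le\Lambda\mu_{k_0},\qquad\mu_k\le G\Delta_k\ \text{ if }t_k>t_{k_0}+T\mu_{k_0}. \tag{31}$$

Consider a trial of index $i\le i_*$ that starts at step $j$. By (12) and (30), it satisfies $\mu_k\le G\mu_j$ up to and including the step at which it ends. Hence $\mu_k\le\Lambda\mu_{k_0}$ throughout the first $i_*$ trials of the round.

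The deadline of this trial occurs by time $t_j+(i+1)\mu_j$, because $\Delta_j\le\mu_j$. A trial that is followed by index $i+1$ ends no later than its deadline. Therefore the deadlines of the first $i_*$ trials all occur by time

$$t_{k_0}+T\mu_{k_0}\le t_{k_0}+T_0.$$

Apply Step 1 with $t'=t_{k_0}$. The resulting matrix $\Omega$ fits from $t_{k_0-1}$ to $t_{k_0}+T_0$, and it appears at an index $i\in[i(\Omega),i_*]$. If the round reaches this index, Proposition 4 prevents that trial from ending at or before its deadline. So the index never exceeds $i_*$, and the first bound in (31) follows.

If $t_k>t_{k_0}+T\mu_{k_0}$, the trial in use on $[t_{k-1},t_k)$ passed both tests at step $k-1$. Then

$$\mu_k\le g\mu_{k-1}\le gi_*\Delta_{k-1}\le G\Delta_k,$$

which proves the claim. A round can end only after the deadline of its last trial, so the same inequality holds at the step where it ends.

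*Step 3: all rounds.* Take $R\le T_0/(TG)$. The first round starts with $\mu_1\le GS_0$. By induction, Step 2 applies to every round, and each later round starts with

$$\mu_{k_0}\le G\Delta_{k_0}\le GS_0.$$

For these later rounds, (31) and (5) give $\mu_k\le\Lambda G2^{TG}\Delta_k$ at every step. Combining this with (31) for the first round, we obtain

$$\mu_k\le\Lambda GS_0\ \text{ for all }k\ge1,\qquad\mu_k\le\Lambda G2^{TG}\Delta_k\ \text{ if }t_k>(1+TG)S_0.$$

By (30) and (5), this yields (6) up to time $t_e$, with $\Gamma$ independent of $R$. Decrease $R$ so that $\Gamma R<r$. Then $S$ never reaches $r$, which proves the first statement.

Under Assumption 2, one rational matrix $\Omega$ fits every solution for all time, with $B_0=(U/K)B$. Moreover, $\rho$ and $S$ are comparable everywhere. The same argument therefore applies with $r=T_0=R=\infty$. ∎

**Remark 2.** For $a=0$, the error bound $O(\varepsilon^2)$ has the best possible order when $L>0$. Let $B$ be constant and let the samples have spacing $d$. For a unit vector $\nu$, the loads $\pm L\nu\cos(2\pi t/d)$ produce identical samples, even of the full state. Midway between samples, their errors differ by $Ld^2|B\nu|/\pi^2$.

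**Remark 3.** Suppose the noise is bounded by a small constant $\bar\sigma$. Then $a=0$ and $\varepsilon=\bar\sigma^{1/4}$ satisfy Assumption 3 with $\sigma=1$, and the final pointing error is $O(\sqrt{\bar\sigma})$.

### 3.4 Necessity of a Torque Margin

Consider the plant

$$\ddot e=\tau+w,\qquad y=\tfrac12|e|^2,\qquad|\tau|\le U,\quad|w|\le L, \tag{32}$$

with $L>0$. It satisfies both Assumptions 1 and 2.

If the state is measured, every $U>L$ suffices for convergence. Indeed, put $s:=\dot e+c\,e/\sqrt{1+|e|^2}$. Then $|\dot s-\tau|\le L+c(|s|+c)$. If $c>0$ is small enough for the given initial velocity, the law $\tau=-Us/|s|$ drives $s$, and hence $e$, to zero. The same holds when this law is sampled with small periods that tend to zero.

With signal strength alone the situation changes. By a *sampled-data controller* we mean any deterministic rule that, at each decision time, uses the entire past record of $y$ to select the next decision time and a measurable torque to apply until then. Decision times may not accumulate under any admissible load. The rule may know the plant and the initial state.

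**Proposition 6.** *Let $n\ge2$ and $U\le1.1L$. For every sampled-data controller and every initial state of (32), there is a load with $|w|\le L$ for which $\limsup_{t\to\infty}|e(t)|=\infty$.*

*Proof.* Fix an admissible load on some interval $[0,t']$. Call a state *reachable* if it occurs at a time $t\ge t'$ under some admissible continuation. It suffices to show that $|e|$ is unbounded over reachable states, since successive continuations can then be concatenated.

Suppose instead that the supremum of $|e|$ is finite. It is positive, because different loads give different errors before the next decision time. After rescaling length and time, both this supremum and $L$ equal $1$.

Take a reachable state and a unit vector $\nu$ with $\nu^\top\dot e\ge0$. The continuation $w\equiv\nu$ gives $\nu^\top\ddot e\ge-0.1$, so $\nu^\top e+5(\nu^\top\dot e)^2\le1$. Every reachable state therefore satisfies

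$$|\dot e|<0.64,\qquad\nu^\top\dot e\le\sqrt{0.2}\ \text{ for all unit }\nu\text{ with }\nu^\top e\ge0. \tag{33}$$

Choose a reachable state with $|e|\ge0.99$, and move the time origin to that instant. We construct two continuations with the same output.

Let $x$ solve $\ddot x=\tau$ from this state, and put $\varrho:=|x|$ and $\hat x:=x/\varrho$. Choose a unit vector $\nu(0)\perp x(0)$, and let

$$\dot\nu=-\varpi\hat x,\qquad\varpi:=\nu^\top\dot x/\varrho.$$

Then $\nu$ remains a unit vector orthogonal to $x$. With $f(t):=3t^2/8$, define

$$e_\pm:=x\pm f\nu,\qquad w_\pm:=\pm\frac{d^2}{dt^2}(f\nu).$$

Both pairs solve $\ddot e=\tau+w$ from the chosen state, and $|e_+|=|e_-|$. The controller thus makes the same decisions in both cases, and the construction proceeds from one decision time to the next.

It remains to check that $|w_\pm|\le1$. Differentiation gives

$$w_+=\ddot f\nu-(2\dot f\varpi+f\dot\varpi)\hat x-f\varpi\,\dot{\hat x},\qquad\dot\varpi=\frac{\nu^\top\tau-2\varpi\dot\varrho}{\varrho}.$$

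Hence $|w_\pm|\le\Phi$, where

$$\Phi:=\sqrt{\frac9{16}+\Big(2\dot f|\varpi|+\frac{1.1f+2f|\varpi||\dot x|}{\varrho}\Big)^2}+\frac{f|\varpi||\dot x|}{\varrho}.$$

The function $\Phi$ is continuous, and $\Phi(0)=3/4$.

Suppose that $t\le0.6$ and that $\Phi\le1$ up to time $t$. Then both states $(e_\pm,\dot e_\pm)$ are reachable. By (33), $|\dot x|<0.64$, and so $\varrho>0.6$. Moreover, $\pm\nu^\top e_\pm=f\ge0$ and $\pm\nu^\top\dot e_\pm=\dot f\pm\varrho\varpi$. The second part of (33) gives

$$\dot f+\varrho|\varpi|\le\sqrt{0.2}. \tag{34}$$

Thus $\dot f\varrho|\varpi|\le0.05$, and so $\dot f|\varpi|\le1/12$. Since $f\le0.3\dot f$, we also have $f|\varpi|\le1/40$. Using $f\le0.135$, we find

$$\Phi\le\sqrt{0.75^2+0.47^2}+0.027<0.92.$$

By continuity, and because decision times cannot accumulate, the construction remains admissible up to $t=0.6$. At that time $\dot f=0.45>\sqrt{0.2}$, which contradicts (34). ∎

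## 4. Illustrative Example

We verify the assumptions for the panel of Wang, Ashrafiuon, and Nersesov (2025). This is an analytical example, and no simulation is reported.

In SI units, that paper uses $I_x=0.0833$, $I_y=0.3083$, $I_z=0.15$, and damping coefficients $0.1$. Put $J(\theta_1):=I_x\sin^2\theta_1+I_z\cos^2\theta_1$. Lagrange's equations in the two gimbal angles have the form (1), with

$$M=\operatorname{diag}\{I_y,J(\theta_1)\},\qquad
\phi=J'(\theta_1)\begin{bmatrix}-\dot\theta_2^2/2\\ \dot\theta_1\dot\theta_2\end{bmatrix}+0.1\,\dot\theta-\tau_{\rm ext}(t).$$

Let the source move arbitrarily subject to $|\dot\theta_*|\le0.5$ and $|\ddot\theta_*|\le0.5$, and let $|\tau_{\rm ext}|\le0.05$. When $S\le0.5$, we have $|\dot\theta|\le1$. Since $|J'|\le0.0667$,

$$|w|\le0.3083\cdot0.5+0.0667+0.1+0.05<0.38.$$

Assumption 1 therefore holds with $L=0.38$ for every $C^2$ beam with a nondegenerate peak, after decreasing $r$ if necessary.

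By Proposition 5, the torque limit $U=0.38\,C_0$ and four probing directions suffice to keep lock, provided the initial error and $\varepsilon$ are small enough. The same limit serves a round beam and a tilted fan beam of any aspect ratio. The beam affects only the constants $R$ and $\Gamma$.

## 5. Conclusion

Signal strength alone suffices to keep lock on a maneuvering source with a torque that is an absolute multiple of the load. This holds locally for fully actuated systems with a nondegenerate beam peak, and globally for quadratic costs with constant inertia. With two or more axes, the multiple must exceed $1.1$ for every deterministic sampled-data controller.

The best multiple remains unknown, and the value of $C_0$ that our proof yields is far too large for motor sizing. The constants $R$ and $\Gamma$ depend on the plant, and the search over filter matrices makes their estimates very conservative. The probing set grows exponentially with $n$ in general. Exact convergence also uses an unbounded sampling rate and vanishing noise. Finding the sharp margin and allowing the peak power to fluctuate are natural next problems.
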